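\documentclass[11pt,a4paper]{article}

\usepackage[comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\bN}{\mathbf N}
\newcommand{\bV}{\mathbf V}
\newcommand{\bT}{\mathbf T}

\title{Agreement extremes for an $r\times s$ table\\ with given marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent The extremes of the usual pair-counting measures of agreement between two clusterings with given cluster sizes are known explicitly for $2\times2$ tables. This paper gives an explicit table of minimum agreement for any numbers of clusters and any cluster sizes. For the maximum, which is NP-hard to compute, it is shown that the biggest cluster always contains a whole cluster of the other clustering. This leads to the solution of the $3\times3$ case, which disproves a conjecture of Chac\'on.
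\end{abstract}

\section{Introduction}

Two clusterings of a data set are commonly compared by counting the pairs of observations that they treat in the same way. The Rand, adjusted Rand, Jaccard and Fowlkes-Mallows indices are all of this kind. The values that they can reach depend on the cluster sizes, so an observed value is best judged against the extremes that those sizes allow. The question of finding the upper extreme goes back to \cite{HA85}. Both extremes are obtained by optimizing the sum of squares of a contingency table with fixed marginals.

For the maximum, algorithms were developed by \cite{LP88}, \cite{M92}, \cite{BS08} and \cite{SHB15}. \cite{KSS15} showed that the problem is strongly NP-hard, and \cite{L26b} gave an approximation scheme for the associated distance. \cite{C20} found both extremes explicitly for $2\times2$ tables. From computations with $3\times3$ tables, he also conjectured that maximum agreement forces the biggest cluster of one of the clusterings to lie inside a cluster of the other.

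For the minimum, \cite{L26a} observed that it can be computed in polynomial time as a network flow with convex costs. More is known if the entries are allowed to be real numbers. \cite{R90} gave a formula for the real minimizer without sign constraints, and \cite{CR16} and \cite{B26} constructed the non-negative one by iterating over the rows. These results do not settle the problem for clusterings: it is shown below that the real minimizer can be arbitrarily far from every integer one.

Here the theorem of \cite{C20} is extended to tables of arbitrary size. The minimum is solved completely, by a formula that gives each row of an optimal integer table from the rows below it, in $O(rs)$ arithmetic operations altogether. A non-recursive formula is also obtained for the real minimizer, for all marginals, and another for the integer minimum when the cluster sizes are not too unequal. For the maximum, no efficiently computable general formula exists unless $\mathrm P=\mathrm{NP}$. What is proved is a containment property of all maximizers, which goes in the direction opposite to the conjectured one and reduces the $3\times3$ case to four explicit tables.

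Section \ref{sec:2} states the problem and contains the results and their proofs. Section \ref{sec:3} illustrates them and gives the counterexamples, and Section \ref{sec:4} discusses what remains open.

\section{Problem statement and solution}\label{sec:2}

Let $\{C_1,\dots,C_r\}$ and $\{D_1,\dots,D_s\}$ be two clusterings of $n$ observations, with cluster sizes $x_i=|C_i|$ and $y_j=|D_j|$. Since labels are irrelevant, assume that
$$x_1\geq\dots\geq x_r\geq1,\qquad y_1\geq\dots\geq y_s\geq1.$$
By a \emph{table} we mean a matrix $\bN=(n_{ij})$ of non-negative integers with row sums $x_i$ and column sums $y_j$. These are exactly the possible matrices of counts $n_{ij}=|C_i\cap D_j|$. Write $Q(\bN)=\sum_{i,j}n_{ij}^2$. The numbers of pairs that are joined by both clusterings and separated by both clusterings are, respectively,
\begin{equation}\label{eq:pairs}
\frac{Q(\bN)-n}2\qquad\text{and}\qquad\frac{Q(\bN)+n^2-\sum_ix_i^2-\sum_jy_j^2}2.
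\end{equation}
For fixed marginals the indices named above are increasing functions of $Q$ \citep{M92,BS08}, so the problem is to find the tables that maximize and minimize $Q$.

Take two rows $i,h$ and two columns $j,l$. Adding $t$ to $n_{ij}$ and $n_{hl}$ and subtracting it from $n_{il}$ and $n_{hj}$ preserves the marginals, and changes $Q$ by
\begin{equation}\label{eq:swap}
2t(n_{ij}+n_{hl}-n_{il}-n_{hj})+4t^2.
\end{equation}
Such a move between two tables, with $t=\pm1$, is called an \emph{interchange}.

Write $t_+=\max(t,0)$ and $\{t\}=t-\lfloor t\rfloor$. For a real vector $u$ with integer sum, let $[u]$ be its largest remainder rounding: the $\sum_j\{u_j\}$ coordinates with the largest fractional parts are rounded up, ties being broken arbitrarily, and the others are rounded down. Then $z=[u]$ is a closest integer vector to $u$ with the same sum \citep[see][]{CS82}. It is immediate from the definition that integer coordinates are left unchanged and that
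\begin{equation}\label{eq:round}
z_j-z_l\leq u_j-u_l+1\qquad\text{for all }j,l.
\end{equation}

Now define a matrix $\bN^*$, starting from its smallest row. For $i=r,r-1,\dots,1$, let $c_j=y_j-\sum_{h>i}n^*_{hj}$ be the column totals still available, with ordered values $c_{(1)}\geq\dots\geq c_{(s)}$, and set
\begin{equation}\label{eq:rule}
\begin{gathered}
(n^*_{i1},\dots,n^*_{is})=\left[\frac{(c_1-\tau)_+}{i},\dots,\frac{(c_s-\tau)_+}{i}\right],\\
\text{where}\quad\tau=\max_{1\leq k\leq s}\frac{c_{(1)}+\dots+c_{(k)}-ix_i}{k}.
\end{gathered}
\end{equation}
The choice of $\tau$ gives $\sum_j(c_j-\tau)_+=\max_{0\le k\le s}(c_{(1)}+\dots+c_{(k)}-k\tau)=ix_i$, so row $i$ adds up to $x_i$. Also $\tau\geq0$, because $\sum_jc_j=x_1+\dots+x_i\geq ix_i$. Hence $0\leq n^*_{ij}\leq c_j$ at every step. Since the entries add up to $n$, all column totals are used up, and $\bN^*$ is a table. The main result is the following.

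\begin{theorem}\label{thm:main}
For any $r$, $s$ and any marginals, the extremes of $Q$ satisfy the following.
\begin{itemize}
\item[a)] Assume, transposing if necessary, that $x_1\leq y_1$. In every maximizer, each largest entry $n_{i1}$ of the first column equals $x_i$; that is, $C_i\subseteq D_1$. If $x_1\geq n/2$ then some maximizer has $n_{11}=x_1$, and if $x_1>n/2$ then all of them do.
\item[b)] The minimum is attained at $\bN^*$, however the ties are broken. The minimizers are exactly the tables that can be reached from $\bN^*$ by interchanges that leave $Q$ unchanged.
\end{itemize}
\end{theorem}

Part a) should be compared with two results of \cite{LP88}, restated in \cite{L26b}: clusters of equal size can be matched to each other, and an entry of a maximizer that exceeds all others in both its row and its column exhausts one of them. The proof of b) follows the interchange method of \cite{R57} for matrices of zeros and ones, and (\ref{eq:rule}) combines his greedy construction with the row-by-row approach used for real matrices by \cite{CR16}.

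\begin{proof}
a) Let $\bN$ be a table and $i$ a row with $t=x_i-n_{i1}>0$. Since $y_1\geq x_i$, the other entries of the first column add up to at least $t$. Emptying them one after another, we can choose integers $0\leq p_h\leq n_{h1}$, $h\neq i$, with sum $t$ and such that $0<p_h<n_{h1}$ for at most one $h$. Let $\mathbf W=(w_{hj})_{h\neq i,j\neq1}$ be any non-negative integer matrix with row sums $p_h$ and column sums $n_{ij}$. The second count in (\ref{eq:pairs}) is non-negative for $\mathbf W$, so
$$Q(\mathbf W)+t^2\geq\sum_{h\neq i}p_h^2+\sum_{j\neq1}n_{ij}^2.$$
Form a new table $\bN'$ by replacing row $i$ with $(x_i,0,\dots,0)$, subtracting $p_h$ from $n_{h1}$ and adding $w_{hj}$ to $n_{hj}$. Then
\begin{align}
Q(\bN')-Q(\bN)&\geq2tn_{i1}+t^2-\sum_{j\neq1}n_{ij}^2-\sum_{h\neq i}(2n_{h1}p_h-p_h^2)+Q(\mathbf W)\notag\\
&\geq2tn_{i1}-2\sum_{h\neq i}p_h(n_{h1}-p_h).\label{eq:gain}
\end{align}
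The last sum has at most one non-zero term, and in it $0<p_h\leq t$. If $n_{i1}$ is a largest entry of the first column, then $n_{i1}>0$ and that term has $n_{h1}-p_h<n_{i1}$. So (\ref{eq:gain}) is positive and $\bN$ is not a maximizer, which proves the first claim.

For any $i$, the numbers $n_{h1}-p_h$ add up to $y_1-x_i$, so (\ref{eq:gain}) also gives
\begin{equation}\label{eq:gain2}
Q(\bN')-Q(\bN)\geq2t(n_{i1}+x_i-y_1).
\end{equation}
Every table has $n_{11}\geq x_1+y_1-n$. Hence for $i=1$ the gain is at least $2t(2x_1-n)$, and the remaining claims follow.

b) We use induction on $r$, allowing the column totals to be unordered or zero. The case $r=1$ is trivial. For $r\geq2$, the last row of $\bN^*$ is $z=[u]$, where $u_j=(y_j-\tau)_+/r$. Let $\bN$ be a minimizer whose last row is not $z$, and choose columns $j,l$ with $n_{rj}<z_j$ and $n_{rl}>z_l$. Put $d=n_{rj}-n_{rl}$, so that $z_j-z_l\geq d+2$.

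Since $z_j\geq1$, we have $u_j>0$ and therefore $y_j=\tau+ru_j$, whereas $y_l\leq\tau+ru_l$. By (\ref{eq:round}),
$$y_j-y_l\geq r(u_j-u_l)\geq r(d+1).$$
Subtracting the contribution $d$ of the last row leaves
$$\sum_{i<r}(n_{ij}-n_{il})\geq(r-1)(d+1)+1.$$
Thus some row $i<r$ satisfies
\begin{equation}\label{eq:gap}
n_{ij}-n_{il}\geq d+2.
\end{equation}

We claim that $n_{ij}\geq1$. Otherwise (\ref{eq:gap}) gives $n_{il}\leq n_{rl}-2$. Since $x_i\geq x_r$, there is then a column $m$ with $n_{im}\geq n_{rm}+1$. By (\ref{eq:swap}), the interchange that raises $n_{il},n_{rm}$ and lowers $n_{im},n_{rl}$ changes $Q$ by at most $2(-2-1)+4<0$, contradicting minimality.

So we may perform the interchange that raises $n_{rj},n_{il}$ and lowers $n_{rl},n_{ij}$. It changes $Q$ by $2(d-n_{ij}+n_{il})+4$, which is at most zero by (\ref{eq:gap}), and hence equal to zero. It also decreases $\sum_k|n_{rk}-z_k|$ by 2. After finitely many such steps we arrive at a minimizer with last row $z$. Its first $r-1$ rows form a minimizer for the marginals $(x_1,\dots,x_{r-1})$ and $(y_j-z_j)_j$, and the first $r-1$ rows of $\bN^*$ are given by (\ref{eq:rule}) for those marginals. By induction, every minimizer is joined to $\bN^*$ by interchanges that preserve $Q$. This proves both assertions.
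\end{proof}

If ties are resolved by rounding up the columns of larger index, the $c_j$ remain in non-increasing order. This is clear for two columns with equal totals, while for $c_j>c_l$ and $i\geq2$ inequality (\ref{eq:round}) gives $n^*_{ij}-n^*_{il}\leq1+(c_j-c_l)/i<1+c_j-c_l$. With linear-time selection of the largest fractional parts, $\bN^*$ is therefore obtained from the ordered marginals in $O(rs)$ arithmetic operations, whatever the value of $n$.

Returning to the maximum, call the cell $(i,j)$ \emph{saturated} if $n_{ij}=\min(x_i,y_j)$. Saturating a cell exhausts its row or its column, and leaves a smaller problem of the same type. Theorem \ref{thm:main} says that at each stage only the cells of the biggest remaining cluster need to be tried. In the following cases, two cells suffice.

\begin{theorem}\label{thm:three}
If $r=2$, or if $r=s=3$ and $x_1\leq y_1$, then some maximizer has cell $(1,1)$ or cell $(2,1)$ saturated. Consequently, in the second case the maximum is attained at one of the four tables $\bT_{ih}$, $i,h\in\{1,2\}$, determined by these steps:
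\begin{enumerate}
\item Saturate cell $(i,1)$.
\item In the remaining problem, saturate the cell in the $h$th biggest row and the biggest column.
\item If a $2\times2$ problem remains, saturate the cell in its biggest row and biggest column.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bN$ be a maximizer. Taking $t=\pm1$ in (\ref{eq:swap}) shows that no $2\times2$ submatrix of $\bN$ has four positive entries. Taking $t=\min(n_{il},n_{hj})$ shows that, for $h\ne i$ and $l\ne j$,
\begin{equation}\label{eq:corner}
n_{ij}\leq|n_{il}-n_{hj}|\qquad\text{whenever }n_{il},n_{hj}>0.
\end{equation}
Suppose that neither $(1,1)$ nor $(2,1)$ is saturated, and write $e_i=n_{i1}$.

Let $r=2$. Then $e_1,e_2>0$, so every other column has a single positive entry. Let $\{i,h\}=\{1,2\}$ with $e_i\geq e_h$. As $e_i<x_i$, there is $l\neq1$ with $n_{il}=y_l$. By (\ref{eq:corner}), $e_i\leq|y_l-e_h|$, which forces $y_l\geq e_i+e_h=y_1$. Hence $y_l=y_1$, and exchanging columns $1$ and $l$ gives a maximizer of the required form.

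Let $r=s=3$ and $x_1\leq y_1$. By Theorem \ref{thm:main}, the third row is $(x_3,0,0)$. If $x_i\leq e_i+x_3$ for some $i\in\{1,2\}$, replace row $i$ with $(x_i,0,0)$ and row 3 with $(e_i+x_3-x_i,n_{i2},n_{i3})$. This changes $Q$ by $2(x_i-e_i)(x_i-x_3)\geq0$ and saturates $(i,1)$, as required.

Otherwise $e_i+x_3<x_i\leq y_1=e_1+e_2+x_3$ for $i=1,2$, so that $e_1,e_2>0$. Columns 2 and 3 then have one positive entry each. It follows that each row $i\in\{1,2\}$ has exactly one positive entry outside the first column, namely $x_i-e_i>x_3$. For the row with the larger $e_i$, (\ref{eq:corner}) gives $x_i\geq2e_i+x_3\geq y_1$. Then (\ref{eq:gain2}) is positive, a contradiction.

Steps 1 and 2 are now justified. Step 3 follows from Theorem \ref{thm:main}, since in a $2\times2$ table the biggest row and the biggest column each hold at least half of the total.
\end{proof}

The last result describes the minimum without recursion. Put
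$$A_i=ix_i+\sum_{h>i}x_h,\qquad B_j=jy_j+\sum_{l>j}y_l.$$
Both sequences are non-increasing and start at $n$. For $0<t<n$, let $\alpha(t)$ be the number of indices $i$ with $A_i>t$, and $\beta(t)$ the number of indices $j$ with $B_j>n-t$. Define the increasing, piecewise linear function
$$G(u)=\int_0^u\frac{dt}{\alpha(t)\beta(t)},\qquad0\leq u\leq n.$$

\begin{theorem}\label{thm:closed}
Let $\bV$ be the matrix with entries $v_{ij}=\big(G(A_i)-G(n-B_j)\big)_+$.
\begin{itemize}
\item[a)] $\bV$ is the unique minimizer of $Q$ among non-negative real matrices with the given marginals. In particular, that minimizer is positive exactly at the cells with $A_i+B_j>n$.
\item[b)] If $rx_r+sy_s\geq n$, then $v_{ij}=x_i/s+y_j/r-n/(rs)$, and some minimizing table has $n_{ij}\in\{\lfloor v_{ij}\rfloor,\lceil v_{ij}\rceil\}$ for all $i,j$. The minimum over tables equals
$$Q(\bV)+\max_{k=0,\dots,s-1}\Big(s\sum_{i=1}^r\theta_{ik}(1-\theta_{ik})-r\big\|w^k-[w^k]\big\|^2\Big),$$
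where $\theta_{ik}=\{(x_i-k)/s\}$, the vector $w^k$ has coordinates $w^k_j=k/s+y_j/r-n/(rs)$, and the norm is Euclidean.
\end{itemize}
\end{theorem}

The expression for $v_{ij}$ in b) is the known formula of \cite{R90}; see also \cite{B26}. The condition in b) holds, for instance, whenever one of the clusterings has clusters of equal size. Part a) rests on Khinchin's classical representation of a decreasing distribution as a mixture of uniform ones, with the two mixtures paired in opposite orders.

\begin{proof}
Call a matrix \emph{additive} if its entries have the form $p_i+q_j$. An additive matrix is orthogonal to every matrix with zero marginals, and so it is determined by its own marginals.

a) The conditions $i\leq\alpha(t)$ and $j\leq\beta(t)$ together mean that $n-B_j<t<A_i$. Hence
$$v_{ij}=\int_0^n\frac{\mathbf 1(i\leq\alpha(t))}{\alpha(t)}\,\frac{\mathbf 1(j\leq\beta(t))}{\beta(t)}\,dt.$$
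With $A_{r+1}=x_{r+1}=0$ we have $A_h-A_{h+1}=h(x_h-x_{h+1})$, so
$$\sum_jv_{ij}=\int_0^{A_i}\frac{dt}{\alpha(t)}=\sum_{h\geq i}\frac{A_h-A_{h+1}}h=x_i.$$
In the same way, the column sums are $y_j$. Let $\mathbf M=(m_{ij})$ be a non-negative real matrix with these marginals. The additive matrix $g_{ij}=G(A_i)-G(n-B_j)$ agrees with $\bV$ where $v_{ij}>0$ and is non-positive elsewhere. Therefore
$$\sum_{i,j}v_{ij}(m_{ij}-v_{ij})\geq\sum_{i,j}g_{ij}(m_{ij}-v_{ij})=0,$$
which gives $Q(\mathbf M)\geq Q(\bV)+Q(\mathbf M-\bV)$.

b) The hypothesis says that $A_r+B_s\geq n$. So $\bV=(g_{ij})$ is additive, and has the stated form. Let $\bN$ minimize $Q$ among integer matrices with the given marginals, negative entries being allowed for the moment. Consider the directed graph with an arc of length $n_{ij}$ from row $i$ to column $j$, and an arc of length $1-n_{ij}$ back. Cycles with two arcs have length 1. Along a longer simple cycle, raising and lowering the entries alternately by one preserves the marginals and changes $Q$ by twice the length of the cycle. So there are no negative cycles. If $-p_i$ and $q_j$ denote the distances from a fixed vertex to row $i$ and column $j$, then $n_{ij}-p_i-q_j\in\{0,1\}$. Thus $\bN=\mathbf P+\mathbf E$, with $\mathbf P=(p_i+q_j)$ and $\mathbf E$ binary. Replacing $\mathbf E$ with any binary matrix that has the same marginals does not change $Q(\mathbf P+\mathbf E)$.

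Let $\mathbf Z$ minimize $Q$ among matrices with entries in $[0,1]$ and the marginals of $\mathbf E$. By the Karush-Kuhn-Tucker conditions, $z_{ij}=\phi(\lambda_i+\mu_j)$ for some real $\lambda_i,\mu_j$, where $\phi(t)=\min(1,t_+)$ is non-decreasing and subadditive. As $\bV-\mathbf P$ is additive and has the marginals of $\mathbf Z$,
\begin{equation}\label{eq:avg}
v_{ij}-p_i-q_j=\frac1{rs}\sum_{h,l}(z_{il}+z_{hj}-z_{hl}).
\end{equation}
If $z_{ij}>0$, then $\lambda_h+\mu_l<(\lambda_i+\mu_l)+(\lambda_h+\mu_j)$, so every term of the sum lies in $[0,2]$. The terms with $h=i$ equal $z_{ij}\in(0,1]$, so (\ref{eq:avg}) lies in $(0,2)$. The same argument for the entries $1-z_{ij}=\phi(1-\lambda_i-\mu_j)$ shows that (\ref{eq:avg}) lies in $(-1,1)$ if $z_{ij}<1$.

The entries of a real matrix with integer marginals can be rounded to their floors or ceilings without changing the marginals \citep{B66}. Replace $\mathbf E$ with such a rounding of $\mathbf Z$. It has ones only where $z_{ij}>0$ and zeros only where $z_{ij}<1$, so now $|n_{ij}-v_{ij}|<1$ for all $i,j$. In particular $\bN$ is non-negative, and it is the required table.

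Finally, let $q'$ be any integer vector with $s$ coordinates, and let $k$ be its sum. Since $v_{ij}=(x_i-k)/s+w_j^k$, orthogonality gives
$$\sum_{i,j}\Big(n_{ij}-q'_j-\frac{x_i-k}s\Big)^2=Q(\bN)-Q(\bV)+r\|w^k-q'\|^2.$$
For fixed $i$ the integers $n_{ij}-q'_j$ have mean $(x_i-k)/s$, so row $i$ contributes at least $s\theta_{ik}(1-\theta_{ik})$ to the left side. Equality holds if these integers differ by at most one, as they do in every row when $q'=q$. Hence $Q(\bN)-Q(\bV)$ is the maximum over $q'$ of $s\sum_i\theta_{ik}(1-\theta_{ik})-r\|w^k-q'\|^2$. For given $k$ the best choice is $q'=[w^k]$, and the resulting expression has period $s$ in $k$.
\end{proof}

\section{Examples}\label{sec:3}

Consider first $r=s=2$, with $n/2\leq x_1\leq y_1$. By Theorem \ref{thm:main}, the maximum is attained at $n_{11}=x_1$. For the minimum, the second row in (\ref{eq:rule}) has $\tau=\max(y_1-2x_2,\,x_1-n/2)$. If $x_1+y_1>3n/2$, the first term is the larger one and $n^*_{11}=x_1+y_1-n$. Otherwise $n^*_{11}$ is an integer closest to $(2x_1+2y_1-n)/4$. This recovers the solution of \cite{C20}, and his condition $x_1+y_1\leq3n/2$ is the $2\times2$ case of $rx_r+sy_s\geq n$.

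For a larger example, take $x=(13,7,4)$ and $y=(14,6,3,1)$. For the third row $\tau=4$, and the vector to be rounded is $(10/3,2/3,0,0)$. This leaves the totals $(11,5,3,1)$. For the second row $\tau=5/3$, and the vector is $(14/3,5/3,2/3,0)$. As for the maximum, the biggest row and column hold at least half of the remaining observations at every stage, so Theorem \ref{thm:main} determines a maximizer with no comparisons. The two extremes are $Q=94$ and $Q=216$, attained at
$$\begin{pmatrix}7&3&2&1\\4&2&1&0\\3&1&0&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}13&0&0&0\\1&6&0&0\\0&0&3&1\end{pmatrix}.$$

Next, take $x=(6,5,5)$ and $y=(10,3,3)$. The tables $\bT_{11},\bT_{12},\bT_{21},\bT_{22}$ give $Q=66,66,64,68$, with
$$\bT_{11}=\begin{pmatrix}6&0&0\\4&0&1\\0&3&2\end{pmatrix},\qquad\bT_{22}=\begin{pmatrix}0&3&3\\5&0&0\\5&0&0\end{pmatrix}.$$
For these sizes, the only way for the biggest cluster of either clustering to lie inside a cluster of the other is $C_1\subseteq D_1$. By the case $r=2$ of Theorem \ref{thm:three}, this forces $Q\leq66$, so no maximizer has the property conjectured by \cite{C20}. None of the four tables can be omitted from Theorem \ref{thm:three}: the only optimal one is $\bT_{11}$ for $x=y=(3,2,1)$, it is $\bT_{12}$ for $x=(20,6,5)$, $y=(25,3,3)$, and it is $\bT_{21}$ for $x=(4,3,3)$, $y=(5,4,1)$.

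Theorem \ref{thm:main} shows that the conjecture does hold, for tables of any size, when $n/2<x_1\leq y_1$. It can fail already for $x_1=n/2-1$. Let $x=(2m-2,m,m)$ and $y=(2m+1,2m-3)$, with $m\geq7$. The table with first column $(1,m,m)$ has $Q=\sum_ix_i^2-(4m-6)$. A table with $n_{11}=x_1$ has $n_{21}+n_{31}=3$, and hence $Q\leq\sum_ix_i^2-(6m-18)$, which is smaller.

Finally, without the hypothesis of Theorem \ref{thm:closed}\,b) the minimum cannot in general be found by rounding $\bV$. Let $r=s$ and $x_i=y_i=\lfloor r/i\rfloor$, so that $|n-r\log r|\leq r$. The table with ones at the cells with $ij\leq r$ and zeros elsewhere has $Q=n$, so every minimizer is binary. On the other hand, $A_i=n+ix_i-\sum_{h\leq i}x_h\leq n+2r-r\log i$, and therefore $A_i+B_j>n$ implies $ij<e^5r$. This applies to $i=\alpha(t)$ and $j=\beta(t)$ for every $t$, so
$$v_{11}=G(n)\geq\frac{n}{e^5r}\geq e^{-5}(\log r-1),$$
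which is unbounded. This is why (\ref{eq:rule}) rounds each row before computing the next.

\section{Conclusions}\label{sec:4}

The two most disparate clusterings with given cluster sizes can now be written down for any numbers of clusters, at a cost proportional to the size of their table. All other minimizers are obtained from this one by interchanges that preserve the agreement.

The maximum has been determined explicitly for tables up to size $3\times3$, and for larger ones when both clusterings have a cluster with at least half of the remaining observations at every stage. In general, Theorem \ref{thm:main} says that the biggest cluster contains a cluster of the other clustering, but not which one. An efficient rule for that choice would solve an NP-hard problem. It remains open how many candidate tables are needed for each fixed size beyond $3\times3$.

\begin{thebibliography}{99}

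\bibitem[Bacharach(1966)]{B66}
Bacharach, M. (1966). Matrix rounding problems. \emph{Management Science}, 12, 732--742.

\bibitem[Bertrand(2026)]{B26}
Bertrand, P. (2026). Maximizing R\'enyi entropy over the transportation polytope: structure and algorithm. arXiv:2601.09347.

\bibitem[Brusco and Steinley(2008)]{BS08}
Brusco, M.J. and Steinley, D. (2008). A binary integer program to maximize the agreement between partitions. \emph{Journal of Classification}, 25, 185--193.

\bibitem[Calvillo and Romero(2016)]{CR16}
Calvillo, G. and Romero, D. (2016). On the closest point to the origin in transportation polytopes. \emph{Discrete Applied Mathematics}, 210, 88--102.

\bibitem[Chac\'on(2020)]{C20}
Chac\'on, J.E. (2020). Explicit agreement extremes for a $2\times2$ table with given marginals. arXiv:2001.07415.

\bibitem[Conway and Sloane(1982)]{CS82}
Conway, J.H. and Sloane, N.J.A. (1982). Fast quantizing and decoding algorithms for lattice quantizers and codes. \emph{IEEE Transactions on Information Theory}, 28, 227--232.

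\bibitem[Hubert and Arabie(1985)]{HA85}
Hubert, L. and Arabie, P. (1985). Comparing partitions. \emph{Journal of Classification}, 2, 193--218.

\bibitem[Kova\v{c}evi\'c et al.(2015)]{KSS15}
Kova\v{c}evi\'c, M., Stanojevi\'c, I. and \v{S}enk, V. (2015). On the entropy of couplings. \emph{Information and Computation}, 242, 369--382.

\bibitem[Lerman and Peter(1988)]{LP88}
Lerman, I.C. and Peter, P. (1988). Structure maximale pour la somme des carr\'es d'une contingence aux marges fix\'ees; une solution algorithmique programm\'ee. \emph{RAIRO Recherche Op\'erationnelle}, 22, 83--136.

\bibitem[Liu et al.(2026a)]{L26a}
Liu, J., Wang, W., Tian, Q. and Wang, W. (2026a). Cluster-graph edit distance: optimal explicit embeddings, metric proxies, and complexity. arXiv:2608.17990.

\bibitem[Liu et al.(2026b)]{L26b}
Liu, J., Wang, W., Tian, Q. and Wang, W. (2026b). An EPTAS for comparing clusterings with prescribed cluster sizes. arXiv:2612.17939.

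\bibitem[Messatfa(1992)]{M92}
Messatfa, H. (1992). An algorithm to maximize the agreement between partitions. \emph{Journal of Classification}, 9, 5--15.

\bibitem[Romero(1990)]{R90}
Romero, D. (1990). Easy transportation-like problems on $K$-dimensional arrays. \emph{Journal of Optimization Theory and Applications}, 66, 137--147.

\bibitem[Ryser(1957)]{R57}
Ryser, H.J. (1957). Combinatorial properties of matrices of zeros and ones. \emph{Canadian Journal of Mathematics}, 9, 371--377.

\bibitem[Steinley et al.(2015)]{SHB15}
Steinley, D., Hendrickson, G. and Brusco, M.J. (2015). A note on maximizing the agreement between partitions: a stepwise optimal algorithm and some properties. \emph{Journal of Classification}, 32, 114--126.

\end{thebibliography}

\end{document}
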